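\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Convergence of IRQM for the Sparse Generalized Eigenvalue
Problem via a Two-Sided Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
Song, Babu, and Palomar for the iteratively reweighted quadratic
minorization (IRQM) algorithm. The theorem says that all limit points
of IRQM are stationary for a convex maximization problem, and that
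this problem has the same solutions as the smoothed sparse generalized
eigenvalue problem. We observe that, after one fixed shift, each
quadratic minorizer lies between the objective and its tangent plane.
Convexity, stationarity and equivalence can all be read off from this
inequality. The proof uses only elementary calculus. It needs no
Lipschitz estimate, no convexification theorem and no maximum
principle, and it removes a technical assumption on the penalty. It
also identifies the exact range of admissible shifts.
\end{abstract}

\begin{IEEEkeywords}
Convergence analysis, iterative reweighting, minorization-maximization,
sparse generalized eigenvalue problem.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{or} a symmetric matrix $\A$ and a symmetric positive
definite matrix $\B$, the largest $\lambda$ for which
$\A\x=\lambda\B\x$ has a nonzero solution is
\begin{equation}
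\lambda_{\max}(\A,\B)=\max\{\x^T\A\x:\x^T\B\x=1\}.
\label{eq:gep}
\end{equation}
The maximizers are the leading generalized eigenvectors of the pair
$(\A,\B)$. They supply the loadings in principal component analysis
(PCA) and canonical correlation analysis. Loadings with few nonzero
entries are easier to interpret, so a sparsity penalty is often
subtracted from the objective in \eqref{eq:gep}.

Several algorithms for such penalized problems follow the
minorization-maximization (MM) principle. Journ\'ee et al.\
\cite{gpower} treated sparse PCA by repeatedly maximizing the tangent
plane of a convex function. Sriperumbudur, Torres, and Lanckriet
\cite{stl} handled a general $\B$ through a sequence of convex
programs. Song, Babu, and Palomar \cite{sbp} smoothed the penalty and
bounded it by a quadratic, so that each step of their IRQM algorithm
is a problem of the form \eqref{eq:gep}. Their main theorem
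\cite[Theorem 11]{sbp} states that the limit points of IRQM are
stationary for an equivalent problem, in which a shifted, convex
objective is maximized over a solid ellipsoid.

The proof in \cite{sbp} has several stages. The penalty is assumed to
be twice differentiable with a convex derivative on $(0,\infty)$
(Assumption~1 there), in order to show that its smoothed version has a
Lipschitz derivative (Lemma~7 and Appendix~D). A theorem of Zlobec
\cite{zlobec} then provides a shift that makes the objective convex
(Proposition~8 and Lemma~9), and the maximum principle for convex
functions \cite{rock} gives the equivalence (Proposition~10). Next, a
subsequence argument like that of Razaviyayn, Hong, and Luo
\cite[Theorem 1]{rhl} shows that a limit point maximizes its own
minorizer. Finally, this minorizer is convexified in turn, the maximum
principle is applied again, and the resulting optimality condition is
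transferred to the objective.

Later work on eigenvector iterations covers the subsequence stage. The
closest result we know is due to Bai and Lu \cite[Theorem 3.2]{bailu},
who studied the self-consistent field iteration for a sum of convex
functions of quadratic forms; see also Li \cite{li}. They proved that
each limit point is a leading eigenvector of the matrix it defines.
They assume differentiable weights, whereas the IRQM weights have a
corner, but their argument adapts. Its conclusion concerns the sphere,
so the convexification, the equivalence and the passage to the solid
ellipsoid remain to be supplied.

In this paper, we replace all of these stages by one two-sided
inequality. Its ingredients are known. The quadratic bound is the
classical one behind iteratively reweighted least squares
\cite[Sec.~7.8]{huber}. Shifting a quadratic form and then linearizing
it is the idea of the shifted power method \cite[Example 6]{gpower};
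Benidis et al.\ \cite[Lemma 1]{benidis} applied it to a smoothed
penalty from \cite{sbp}, with a shift that varies along the iterations,
to design a different algorithm. Bounding the first-order optimality
gap by the gain of one step is the argument of
\cite[Theorem 1]{gpower}, and a related comparison for unconstrained
MM appears in \cite[Proposition 2.8]{lange}. What we add is the
following observation. The IRQM weights are largest at the origin, and
near the origin the objective equals its own minorizer. Hence the
shifts that make the objective convex are exactly those that make all
the minorizers convex at once. The convexification then needs no
separate proof, and the argument of \cite{gpower} applies directly to
the IRQM iterates.

Section~\ref{sec:problem} states the two optimization problems.
Section~\ref{sec:mm} recalls the algorithm and derives the inequality.
Section~\ref{sec:conv} proves the theorem, and
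Section~\ref{sec:concl} concludes.

\emph{Notation}: Vectors and matrices are real and are set in bold
lower and upper case, respectively. We write $x_i$ for the entries of
$\x\in\R^n$, $\I$ for the identity, and ${\rm Diag}(d_1,\dots,d_n)$
for a diagonal matrix. The relation $\mathbf{X}\succeq\mathbf{Y}$
($\mathbf{X}\succ\mathbf{Y}$) means that $\mathbf{X}-\mathbf{Y}$ is
positive semidefinite (definite).

\section{Problem Formulation}\label{sec:problem}

Fix symmetric $n\times n$ matrices $\A$ and $\B\succ\zero$, and
parameters $\rho,\epsilon>0$. As in \cite{sbp}, the number of nonzero
entries of $\x$ is approximated by $\sum_i g(x_i)$. The surrogate $g$
is continuous and even, vanishes at $0$, is differentiable away from
$0$, and is concave and nondecreasing on $[0,\infty)$. We assume
nothing else about $g$. Its smoothed version is
\begin{equation}
g^\epsilon(t)=
\begin{cases}
\frac{g'(\epsilon)}{2\epsilon}\,t^2, & |t|\le\epsilon,\\[2pt]
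g(t)-g(\epsilon)+\frac{\epsilon}{2}\,g'(\epsilon), & |t|>\epsilon.
\end{cases}
\label{eq:smooth}
\end{equation}

Let $\mathcal{S}=\{\x:\x^T\B\x=1\}$ and
$\mathcal{B}=\{\x:\x^T\B\x\le1\}$. Both sets are compact. The smoothed
sparse generalized eigenvalue problem is
\begin{equation}
\begin{array}{ll}
\underset{\x}{\mathsf{maximize}} &
 f(\x):=\x^T\A\x-\rho\sum_{i=1}^n g^\epsilon(x_i)\\
\mathsf{subject\;to} & \x\in\mathcal{S}.
\end{array}
\label{eq:P}
\end{equation}
The theorem of \cite{sbp} is stated for the problem
\begin{equation}
\begin{array}{ll}
\underset{\x}{\mathsf{maximize}} & F(\x):=f(\x)+\alpha\,\x^T\B\x\\
\mathsf{subject\;to} & \x\in\mathcal{B},
\end{array}
\label{eq:Q}
\end{equation}
where $\alpha$ is a sufficiently large shift, for which $F$ is convex.
The existence of such shifts is part of what we prove. Following
\cite{sbp}, we call the two problems \emph{equivalent} if their sets
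of optimal solutions coincide, and we call $\x^\star\in\mathcal{B}$ a
\emph{stationary point} of \eqref{eq:Q} if
\begin{equation}
\nabla F(\x^\star)^T(\y-\x^\star)\le0
\quad\text{for all }\y\in\mathcal{B}.
\label{eq:stat}
\end{equation}

\section{A Two-Sided Inequality for the MM Scheme}\label{sec:mm}

\subsection{The IRQM Algorithm}

Define the weight function
\begin{equation}
w(t)=\frac{g'(m)}{2m},\qquad m=\max\{|t|,\epsilon\},
\label{eq:w}
\end{equation}
and let $\W(\x)={\rm Diag}(w(x_1),\dots,w(x_n))$. For the three
surrogates treated in \cite{sbp}, these are the weights of Table~I
there. Starting from any $\x^{(0)}\in\mathcal{S}$, IRQM
\cite[Algorithm 1]{sbp} computes
\begin{equation}
\x^{(k+1)}\in\underset{\y\in\mathcal{S}}{\arg\max}\;
\y^T\big(\A-\rho\W(\x^{(k)})\big)\y,
\label{eq:irqm}
\end{equation}
with ties broken arbitrarily.

\subsection{Linear and Quadratic Minorization Functions}

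On $(0,\infty)$, the derivative $g'$ is nonnegative and nonincreasing.
It is also continuous, since a monotone derivative cannot jump. Thus
$w$ is even, continuous, and nonincreasing in $|t|$. The two pieces of
\eqref{eq:smooth} agree in value and slope at $\pm\epsilon$, and
$(g^\epsilon)'(t)=2t\,w(t)$ for all $t$. Setting
\[
\M(\x)=\A+\alpha\B-\rho\W(\x),
\]
we therefore have
\begin{equation}
\nabla F(\x)=2\M(\x)\x,\qquad \M(\x)\succeq\M(\zero),
\label{eq:grad}
\end{equation}
and $\nabla F$ is continuous.

\begin{lem}\label{lem:main}
If $\M(\zero)\succeq\zero$, then for all $\x,\y\in\R^n$,
\begin{equation}
\begin{aligned}
\nabla F(\x)^T(\y-\x)&\le\y^T\M(\x)\y-\x^T\M(\x)\x\\
&\le F(\y)-F(\x).
\end{aligned}
\label{eq:main}
\end{equation}
\end{lem}

\begin{IEEEproof}
By \eqref{eq:grad}, the second expression minus the first is
$(\y-\x)^T\M(\x)(\y-\x)\ge0$. Since $g^\epsilon$ is even and has
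derivative $2t\,w(t)$, the third expression minus the second is
\[
\rho\sum_{i=1}^n\int_{|x_i|}^{|y_i|}2t\,\big(w(x_i)-w(t)\big)\,dt.
\]
The integrand is nonnegative for $t\ge|x_i|$ and nonpositive for
$0\le t\le|x_i|$. So each integral is nonnegative, whichever of its
limits is larger.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

We first determine the shifts for which $F$ is convex. If
$\M(\zero)\succeq\zero$, then by \eqref{eq:main} $F$ lies above all its
tangent planes and is convex. Conversely, convexity of $F$ forces
$\M(\zero)\succeq\zero$, because \eqref{eq:smooth} gives
\begin{equation}
F(\x)=\x^T\M(\zero)\x\quad\text{when }\max_i|x_i|\le\epsilon.
\label{eq:origin}
\end{equation}
Now $\M(\zero)=\alpha\B-(\rho w(0)\I-\A)$. Hence $F$ is convex if and
only if
\begin{equation}
\alpha\ge\alpha_0:=\lambda_{\max}\big(\rho w(0)\I-\A,\;\B\big),
\label{eq:alpha}
\end{equation}
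and $\M(\zero)\succ\zero$ when $\alpha>\alpha_0$. The following
statement therefore contains \cite[Theorem 11]{sbp}.

\begin{thm}\label{thm:main}
Let $\alpha$ be any shift for which $F$ is convex, that is,
$\alpha\ge\alpha_0$.
\begin{itemize}
\item[(a)] All limit points of a sequence $\{\x^{(k)}\}$ satisfying
\eqref{eq:irqm} are stationary points of \eqref{eq:Q}.
\item[(b)] Problems \eqref{eq:P} and \eqref{eq:Q} are equivalent for
every $\alpha>\alpha_0$. They are also equivalent for
$\alpha=\alpha_0$, unless $F$ vanishes identically on $\mathcal{B}$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(a) Write $\x=\x^{(k)}$, $\x_+=\x^{(k+1)}$ and $\M=\M(\x)$. The shift
adds only a constant on $\mathcal{S}$, so $\x_+$ maximizes $\y^T\M\y$
over $\mathcal{S}$. As $\M\succeq\zero$, scaling shows that $\x_+$ also
maximizes it over $\mathcal{B}$. For every $\y\in\mathcal{B}$, the two
halves of Lemma~\ref{lem:main} now give
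\begin{equation}
\begin{aligned}
\nabla F(\x)^T(\y-\x)&\le\y^T\M\y-\x^T\M\x\\
&\le\x_+^T\M\x_+-\x^T\M\x\\
&\le F(\x_+)-F(\x).
\end{aligned}
\label{eq:chain}
\end{equation}
Taking $\y=\x$ shows that $F(\x^{(k)})$ is nondecreasing. It is bounded
because $\mathcal{S}$ is compact, so the last line of \eqref{eq:chain}
tends to zero as $k\to\infty$. Fix $\y\in\mathcal{B}$ and let
$k\to\infty$ along a subsequence with $\x^{(k)}\to\x^\star$. By
continuity of $\nabla F$, we obtain \eqref{eq:stat}.

(b) Since $F=f+\alpha$ on $\mathcal{S}$ and $F$ attains its maximum on
$\mathcal{B}$, it suffices to exclude maximizers in the interior of
$\mathcal{B}$. Such a maximizer has zero gradient, so by
\eqref{eq:main} it is also a global minimizer. Then $F$ is constant on
$\mathcal{B}$, with value $F(\zero)=0$. By \eqref{eq:origin}, this
cannot happen when $\M(\zero)\succ\zero$, that is, when
$\alpha>\alpha_0$.
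\end{IEEEproof}

The exception at the endpoint $\alpha=\alpha_0$ cannot be removed. If
$F$ vanishes on $\mathcal{B}$, then $\zero$ solves \eqref{eq:Q} but is
infeasible for \eqref{eq:P}. This does not affect the theorem of
\cite{sbp}, where $\alpha$ is taken large enough, but it can occur.

\begin{example}
Let $\A=\zero$, $\B=\I$, $g(t)=|t|$ and $\epsilon=1$. Then
$\alpha_0=\rho/2$ and $F(\x)=(\alpha-\alpha_0)\x^T\x$ on $\mathcal{B}$.
\end{example}

Two further facts follow from \eqref{eq:chain}; neither is needed
above. First, let $f^\star$ be the optimal value of \eqref{eq:P}.
Maximizing over $\y$ and summing over $k<K$ gives
\[
\min_{0\le k<K}\,\max_{\y\in\mathcal{B}}
\nabla F(\x^{(k)})^T(\y-\x^{(k)})
\le\frac{f^\star-f(\x^{(0)})}{K},
\]
so IRQM satisfies the bound that \cite[Theorem 1]{gpower} gives for
the generalized power method. Second, passing to the limit in the
right side of the first line of \eqref{eq:chain} shows that a limit
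point $\x^\star$ maximizes $\y^T\M(\x^\star)\y$ over $\mathcal{S}$. It
is thus a leading generalized eigenvector of
$(\A-\rho\W(\x^\star),\B)$, which is the type of conclusion reached in
\cite{bailu}. In particular, $\nabla f(\x^\star)=2\lambda\B\x^\star$
for some $\lambda$, so $\x^\star$ also satisfies the Lagrange condition
of \eqref{eq:P}.

Like the theorem of \cite{sbp}, Theorem~\ref{thm:main} concerns limit
points and assumes that \eqref{eq:irqm} is solved exactly.

\section{Conclusions}\label{sec:concl}

We have derived the convergence theorem for IRQM from the single
inequality \eqref{eq:main}, which rests on the monotonicity of the
weights. Its outer terms give the convexity of the shifted objective
and the equivalence of the two problems. Its middle term is the
quantity that IRQM maximizes, and this gives stationarity. The
argument needs no second derivative of the surrogate and covers every
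shift that makes the objective convex.

\end{document}
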